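# A Maximum Principle for Extreme-Case Distorted Utility under Moment Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust pricing, inventory and capacity models often require the largest distorted utility compatible with a few moments. For a nonconcave utility and a nonconvex distortion, the general result available is the first-order necessary condition of Li, Peng, Shao and Teo (2026). We extend it to every distortion and every locally Lipschitz utility, and add a second condition at the gaps of the support. Our main result upgrades stationarity to a global maximum principle. A *corner* is a place where an atom of a law borders a gap in its support. Suppose that the utility has slopes locally bounded below by a positive constant, and that either the utility or the distortion is piecewise smooth. Then every local maximizer is a global maximizer among the laws whose quantile graphs pass through its corners. For laws without corners, local optimality, global optimality and the maximum principle are equivalent. For finitely supported laws and smooth data, we characterize local optimality under strict complementarity. Finally, under mean–variance ambiguity and standard growth conditions, the unrestricted principle fails at some moments unless the utility is concave or the distortion is convex.

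## 1. Introduction

A planner who knows only a few moments of a demand or a loss, and who cares about some quantiles more than others, faces the problem

$$
\sup_{X\in\mathcal P}\ \text{ or }\ \inf_{X\in\mathcal P}\ \int_0^1U\big(F_X^{-1}(u)\big)\,d\varphi(u).\tag{1}
$$

The utility $U$ values outcomes, the distortion $\varphi$ weights their ranks, and $\mathcal P$ fixes the moments. The objective is called a distorted utility (DU). It includes expected utility, distortion risk measures and the rank-dependent utility of Quiggin (1982).

Li et al. (2026, Theorems 1 and 2) prove that a local optimizer of (1) satisfies a Clarke stationarity condition. They assume that $U$ is locally Lipschitz with slopes of linear growth, and that $d\varphi$ is a bounded density plus finitely many atoms. Their condition can be far from sufficient. For $\varphi(u)=u$ and a given mean and variance, every feasible two-point law satisfies it, whatever the utility.

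We show that local optimality implies much more. Cut the graph of an optimal quantile function wherever a horizontal piece meets a vertical one. Under mild assumptions, each remaining piece solves a global optimization problem, and all these problems have the same multipliers.

**Literature review.** Two lines of work are relevant. The first computes extreme-case risk from moments, beginning with Scarf (1958). For the identity utility, the distortion can be replaced by its convex envelope (Shao and Zhang 2024, Pesenti et al. 2025). Cai et al. (2025) give such reductions for concave utilities. Gao et al. (2026) obtain necessary and sufficient conditions for spectral risk measures, where the problem is convex. The revised version of Li et al. (2026) allows nonmonotone utilities and finds global solutions for convex piecewise-linear ones. For general utilities its conditions remain necessary only.

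The second line is ironing, which optimizes over monotone functions by convexifying a cumulative weight (Myerson 1981, Toikka 2011). Its quantile form appears in Xu (2016) and, with a nonconcave utility, in Peng et al. (2022). The preprint *Ironing without Concavity* (2026) characterizes global solutions of nonconcave screening problems under a sufficient condition. Hellwig (2008) gives a maximum principle for control problems with monotonicity constraints.

The fact that an ironed solution maximizes a Lagrangian belongs to this second line, and we claim no credit for it. Our result goes in the opposite direction. It shows that *local* optimality forces ironing, in a constrained problem that may have a duality gap.

| Reference | Distortion | Utility | Conclusion |
|---|---|---|---|
| Shao and Zhang (2024) | general | identity | global solution |
| Gao et al. (2026) | convex | identity | necessary and sufficient |
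| Li et al. (2026) | bounded density, finitely many atoms | locally Lipschitz, growth bound | stationarity |
| Theorem 1 | arbitrary | locally Lipschitz | stationarity and gap conditions |
| Theorems 2 and 3 | arbitrary | piecewise $C^2$, slopes bounded below | global optimality between corners |
| Theorems 2 and 3 | piecewise $C^2$ | continuous, slopes bounded below | global optimality between corners |

*Table 1. Optimality results for problem (1).*

**Contributions.** The results fall into three groups.

(1) *A stronger multiplier rule under weaker hypotheses.* Theorem 1 removes the restriction on the distortion and the growth bound on the utility. It also replaces the Clarke subdifferential by a smaller set and adds conditions that locate the jumps of the optimizer.

(2) *A global maximum principle.* Theorems 2 and 3 pass from local to global optimality between corners. For laws without corners the principle is necessary and sufficient.

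(3) *The role of corners.* Theorem 4 characterizes local optimality of nondegenerate discrete laws. Proposition 1 determines exactly when the convex-envelope reduction holds for every mean and variance.

Section 2 fixes notation, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The appendices contain the proofs.

## 2. Problem Statement

Let $U:\mathbb R\to\mathbb R$ be continuous and let $d\varphi$ be any Borel probability measure on $(0,1)$. We use the left-continuous version $\varphi(u):=d\varphi((0,u))$, which is lower semicontinuous on $[0,1]$.

Fix $n\ge1$ and $r\in\mathbb R^n$, and put $f(x):=(x,\dots,x^n)$. Let $\mathsf K$ be the set of nondecreasing $q:(0,1)\to\mathbb R$ with $q\in L^n(du)$ and $U(q)\in L^1(d\varphi)$. As in Li et al. (2026), the value of $q$ at a jump may lie anywhere between its one-sided limits. The worst-case problem is

$$
\max_{q\in\mathsf K}\ \Psi(q):=\int U(q)\,d\varphi\qquad\text{subject to}\qquad m(q):=\int_0^1f(q)\,du=r.\tag{2}
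$$

A *multiplier* is a polynomial $h=\lambda\cdot f$ with $\lambda\in\mathbb R^n$. Its Lagrangian is $L_h(q):=\Psi(q)-\int_0^1h(q)\,du$.

We treat only maximization. The best case follows by replacing $q(u)$ with $-q(1-u)$, $U(x)$ with $-U(-x)$, and $d\varphi$ with its reflection.

**Definition 1 (Local maximizer).** An *improving sequence* at a feasible $q^*$ is a sequence of feasible $q_k$ such that $\Psi(q_k)>\Psi(q^*)$, the differences $q_k-q^*$ are uniformly bounded, and $q_k-q^*\to0$ in $L^1(du+d\varphi)$. We call $q^*$ a *local maximizer* if it has no improving sequence.

This is the analogue of a Pontryagin extremum (Milyutin and Osmolovskii 1998). Every local maximizer in the $L^2$ sense of Li et al. (2026) satisfies it.

**Definition 2 (Graph, corners and arcs).** Set $q(0-):=-\infty$ and $q(1+):=\infty$. The *graph* of $q$ is

$$
\Gamma(q):=\{(u,x)\in[0,1]\times\mathbb R:\ q(u-)\le x\le q(u+)\}.
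$$

A *corner* is a point common to a horizontal and a vertical segment of the graph, both of positive length. An *arc* is a compact connected piece of the graph. If its endpoints are $(a,c)$ and $(b,d)$, its *box* is $[a,b]\times[c,d]$. It is *straight* if its box has zero area.

Horizontal segments are atoms of the law. Vertical segments are gaps of the support, including the unbounded gaps. Thus atomless laws and laws with support $\mathbb R$ have no corners.

**Definition 3 (Derived interval).** For a real function $g$, let $Dg(x)$ be the closed interval between the lower and upper limits of $(g(z)-g(x))/(z-x)$ as $z\to x$ in the domain of $g$. A level $t\in[0,1]$ is *calm* if both limits are finite for $\varphi$ at $t$.

For locally Lipschitz $U$, the interval $DU(x)$ is contained in the Clarke subdifferential. Unlike that set, it is a singleton wherever $U$ is differentiable.

## 3. Main Results

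The two assumptions below are used separately.

**Assumption 1.** $U$ is locally Lipschitz.

**Assumption 2.** $U$ is nondecreasing, and at least one of $U$ and $\varphi$ is $C^2$ outside a closed countable set.

### 3.1. Optimality conditions under arbitrary distortions

**Theorem 1 (Multiplier rule).** *Suppose Assumption 1 holds. Let $q^*$ be a local maximizer whose law has at least $n$ support points. Then there is a multiplier $h$ with the following properties.*

*(a) There is a Borel function $\xi$ with $\xi(u)\in DU(q^*(u))$ such that*

$$
\int\xi\,(V-q^*)\,d\varphi\le\int_0^1h'(q^*)(V-q^*)\,du\tag{3}
$$

*for every nondecreasing $V$ for which both integrals converge absolutely.*

*(b) Let $t$ be calm, with $x^-:=q^*(t-)<x^+:=q^*(t+)$. For every real $x\in[x^-,x^+]$,*

$$
h(x)-h(x^-)\ge\int_{x^-}^x\min_{p\in D\varphi(t)}pU'(z)\,dz,\qquad
h(x^+)-h(x)\le\int_x^{x^+}\max_{p\in D\varphi(t)}pU'(z)\,dz,
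$$

*each inequality applying when its endpoint is finite. In particular, if $\varphi$ is differentiable at $t$, each finite endpoint maximizes $\varphi'(t)U-h$ over the whole gap.*

For $n=2$ the support condition means that the variance is positive. Under the hypotheses of Li et al. (2026), part (a) gives their stationarity condition in its variational-inequality form. Minimizers are covered by taking $-U$. If $d\varphi$ also charges $u=1$, one defines $q$ on $(0,1]$, and the proof is unchanged with (b) restricted to $t<1$.

Part (b) is a condition of Weierstrass–Erdmann type. Moving a jump by $\varepsilon$ changes $q$ by order $\sqrt\varepsilon$ in $L^2$, so a first-order analysis in $L^2$ does not detect it. Example 1 shows that (b) does not follow from (a).

### 3.2. The maximum principle between corners

From here on $q^*$ is right-continuous. For strictly increasing $U$ this loses nothing. Indeed, a local maximizer has $q^*(t)=q^*(t+)$ at each atom $t$ of $d\varphi$, since otherwise $q^*(t)$ could be raised.

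An arc $\gamma$ of $\Gamma(q^*)$ with box $[a,b]\times[c,d]$ is *regular* if it is not straight, has no corner other than possibly its endpoints, and, for some $\kappa>0$,

$$
U(x')-U(x)\ge\kappa(x'-x)\qquad(c\le x\le x'\le d).\tag{4}
$$

A regular arc may contain infinitely many atoms and gaps, and singular continuous parts.

Let $\varphi_\gamma$ be the convex envelope of $\varphi$ on $[a,b]$. A multiplier $h$ *calibrates* $\gamma$ if $q^*$ is constant on each interval where $\varphi>\varphi_\gamma$, and

$$
q^*(u)\in\operatorname*{arg\,max}_{c\le x\le d}\big\{\varphi_\gamma'(u)U(x)-h(x)\big\}\qquad\text{for a.e. }u\in(a,b).\tag{5}
$$

**Theorem 2 (Maximum principle).** *Suppose Assumption 2 holds and $q^*$ is a local maximizer. Then a single multiplier $h$ calibrates every regular arc of $\Gamma(q^*)$.*

The hypothesis concerns only small perturbations, whereas (5) compares $q^*(u)$ with every outcome in the box. This has the following consequences.

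**Theorem 3 (From local to global optimality).** *Suppose Assumption 2 holds, and (4) holds on every compact interval for some $\kappa>0$ depending on the interval. Let $q^*$ be feasible.*

*(a) If $q^*$ is a local maximizer, then for some multiplier $h$ it maximizes $L_h$ over all $q\in\mathsf K$ whose graphs contain the corners of $q^*$. Hence it maximizes $\Psi$ over all such feasible $q$.*

*(b) If $q^*$ has no corners, the following are equivalent:*

- *(i) $q^*$ is a local maximizer;*
- *(ii) $q^*$ is a global maximizer;*
- *(iii) some multiplier calibrates every nonstraight arc of $\Gamma(q^*)$.*

*(c) If $q^*$ is a local maximizer and is strictly increasing on an open interval $J$, then $\varphi$ is convex on $J$. Moreover, for a.e. $u\in J$, the value $q^*(u)$ maximizes $\varphi'(u)U-h$ over the convex hull of $q^*(J)$.*

For example, a local maximizer whose support is an interval is globally optimal among feasible laws on that interval. Part (c) strengthens the pointwise condition in Theorem 1(c) of Li et al. (2026). It replaces stationarity by maximization, and it derives the regularity of $\varphi$ that is assumed there.

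The proof has two stages. First, a small detour of the graph can raise the Lagrangian by at most a constant times the square of the area it encloses. Second, a curve with this property and no corners is exactly optimal. The reason is that the quadratic errors sum to zero in the limit of fine partitions.

### 3.3. Optimality conditions in the presence of corners

Let $U\in C^1(\mathbb R)$ and $\varphi\in C^1[0,1]$. Let a feasible $q^*$ take the values $x_1<\dots<x_N$, where $N\ge n$, with breakpoints $0=u_0<\dots<u_N=1$. Set $x_0:=-\infty$, $x_{N+1}:=\infty$ and

$$
\rho(u,x):=\varphi'(u)U'(x)-h'(x).
$$

The conditions of Theorem 1 then read as follows.

- For $1\le i\le N$ and $t\in[u_{i-1},u_i]$, we have $\int_t^{u_i}\rho(u,x_i)\,du\le0$, with equality at $t=u_{i-1}$.
- For $0\le i\le N$, the finite endpoints of $[x_i,x_{i+1}]$ maximize $\varphi'(u_i)U-h$ on that interval.

They hold *strictly* if the first inequality is strict for interior $t$, the second condition has no other maximizers, and $\rho\ne0$ at all corners.

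**Theorem 4 (Discrete laws).** *Suppose these conditions hold strictly. Then $q^*$ is a local maximizer of (2) if and only if its levels and breakpoints are a local maximizer of the restriction of (2) to $N$-point laws.*

This parallels the reduction to switching times in bang-bang control (Agrachev et al. 2002).

Our last result shows that a Lagrangian principle over all of $\mathsf K$ cannot hold in general. Let $\varphi_*$ be the convex envelope of $\varphi$ on $[0,1]$. Write $W_\varphi(\mu,\sigma)$ for the value of (2) with mean $\mu$ and standard deviation $\sigma>0$.

**Proposition 1 (Exact scope of the envelope reduction).** *Let $n=2$, let $U$ be nondecreasing and Lipschitz, and let $\varphi_*'\in L^2$. Then $W_\varphi=W_{\varphi_*}$ for all $(\mu,\sigma)$ if and only if $\varphi$ is convex or $U$ is concave. If neither holds, there is a pair $(\mu,\sigma)$ at which no feasible law maximizes any Lagrangian over $\mathsf K$.*

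The "if" direction is the known averaging argument (Cai et al. 2025, Pesenti et al. 2025). The contribution is the converse, which applies to every remaining pair $(U,\varphi)$.

## 4. Closed-form examples

Throughout this section $n=2$.

### Example 1: The gap condition in the Scarf problem with a range distortion

Let $U(x)=(x-k)_+$ and $\varphi'=\mathbf 1_{(\alpha,\beta]}/(\beta-\alpha)$. Consider the feasible two-point law with breakpoint $t\in(\alpha,\beta)$. With $s=\sqrt{t/(1-t)}$, its values are $x^-=\mu-\sigma/s$ and $x^+=\mu+\sigma s$. Assume $x^-<k<x^+$.

Condition (3) forces

$$
h'(x^-)=0,\qquad h'(x^+)=\frac{\beta-t}{(\beta-\alpha)(1-t)}.
$$

With this $h$, the function $\xi\varphi'-h'(q)$ vanishes on $(0,t)$ and is nonincreasing with zero integral on $(t,1)$. Hence (3) holds for every such $t$, and stationarity does not determine the breakpoint.

Theorem 1(b) adds the equation $(x^+-k)/(\beta-\alpha)=h(x^+)-h(x^-)$. It simplifies to

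$$
(1-\beta)s^4+(3-2\beta)s^2+\frac{2(\mu-k)}{\sigma}s-\beta=0.
$$

This is the quartic in Example 1 of the first version of Li et al. (2026), now obtained from the optimality conditions themselves.

### Example 2: A stationary law that is not an optimizer

Let $q$ be the standard normal quantile function and let $U'(x)=2+\sin x$. Set $\varphi'=\lambda/U'(q)$, where $\lambda$ normalizes $\varphi$. With $h(x)=\lambda x$, equality holds in (3), and there are no gaps. So all first-order conditions hold, for both the worst and the best case. However, $\varphi$ is neither convex nor concave. By Theorem 3(c) and its reflection, $q$ is neither a local maximizer nor a local minimizer.

### Example 3: Optimizers with atoms and no corners

Let $U(x)=x+x_+^2/2$, and suppose the right derivative $p:=\varphi_*'$ is bounded. For $\ell\in\mathbb R$ and $\lambda>\sup p$, put

$$
q^*(u)=\frac{\ell+p(u)}{\lambda-p(u)\mathbf 1\{\ell+p(u)>0\}}.
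$$

This is the maximizer of $p(u)U(x)-\lambda x^2/2+\ell x$. By identity (D.1) below, $q^*$ is a global worst case for its own moments.

Now let $\varphi$ be nonconvex, and let $p$ be continuous and not constant near $0$ or near $1$. Then $q^*$ has atoms but no corners. So the equivalence in Theorem 3(b) has content when $U$ is nonconcave and $\varphi$ is nonconvex.

## 5. Conclusion

Local optimizers of a distorted utility satisfy conditions considerably stronger than stationarity. Between corners they are given by ironing and pointwise maximization. Without corners they are globally optimal.

The results have two limits. The maximum principle requires a positive lower slope bound on the arc and smoothness of one of $U$ and $\varphi$ off a closed countable set. Also, we do not characterize global optimality across laws with different corners. Proposition 1 shows that moment multipliers alone cannot always certify it.

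## Appendix A. Proof of Theorem 1

The proof combines vertical variations with needle variations in the manner of Pontryagin.

**Step 1: Variations.** Let $\mathcal V$ consist of the bounded functions $v$ that vanish where $|q^*|$ is large and for which $q^*+\varepsilon v$ is nondecreasing for some $\varepsilon>0$.

For calm $t$, write $G_t:=(q^*(t-),q^*(t+))$. Let $\mathcal W$ consist of the boundedly supported functions $w$ on $\mathbb R$ that vanish outside finitely many $G_t$ and are nondecreasing finite step functions on each of them. Both $\mathcal V$ and $\mathcal W$ are convex cones. Define

$$
\begin{aligned}
\Lambda(v,w)&:=\int_0^1 f'(q^*)v\,du-\int_{\mathbb R} f'w\,dx,\\
\Theta(v,w)&:=\int\min_{\xi\in DU(q^*)}\xi v\,d\varphi-\sum_t\int_{G_t}\max_{p\in D\varphi(t)}p\,w\,U'\,dx .
\end{aligned}
$$

The map $\Lambda$ is linear, and $\Theta$ is concave and positively homogeneous. We construct $q_\varepsilon\in\mathsf K$ with

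$$
m(q_\varepsilon)=r+\varepsilon\Lambda(v,w)+o(\varepsilon),\qquad
\Psi(q_\varepsilon)\ge\Psi(q^*)+\varepsilon\Theta(v,w)-o(\varepsilon).\tag{A.1}
$$

Start with $\tilde q=q^*+\varepsilon v$. The difference quotients of $U$ and $f$ are bounded on the relevant range. Fatou's lemma and dominated convergence therefore give the terms in $v$.

On a gap $G_t$ where $w\not\equiv0$, let $w$ have steps at $z_1<\dots<z_l$ and values $w_0\le\dots\le w_l$. Put $t_i=t+\varepsilon w_i$. Replace $\tilde q$ by

- $\min\{\tilde q,\tilde q(t-)\}$ for $u<t_0$;
- $z_i$ on $[t_{i-1},t_i)$;
- $\max\{\tilde q,\tilde q(t+)\}$ for $u\ge t_l$.

At $t=0$ we have $w_0=0$, and at $t=1$ we have $w_l=0$, so this is well defined. For small $\varepsilon$ the result is nondecreasing.

The change is confined to a window around $t$ whose mass under both $du$ and $d\varphi$ is $O(\varepsilon)$. On either side of $t$ in this window, $\tilde q$ tends uniformly to the corresponding endpoint of $G_t$. Summation by parts shows that $\Psi$ changes by

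$$
-\int_{G_t}\big[\varphi(t+\varepsilon w(x))-\varphi(t)\big]U'(x)\,dx+o(\varepsilon),
$$

and that $m$ changes by $-\varepsilon\int_{G_t}f'w\,dx+o(\varepsilon)$. The windows are disjoint for small $\varepsilon$, so (A.1) follows.

**Step 2: Restoring the moments.** Choose smooth compactly supported $g_1,\dots,g_n\ge0$, concentrated near distinct support points, with $\int g_j(q^*)\,du=1$. The matrix with columns $\int f'(q^*)g_j(q^*)\,du$ is close to a row-scaled Vandermonde matrix, so it is invertible.

As $(s,\varepsilon)\to0$, the Jacobian of

$$
s\mapsto m\Big(q_\varepsilon+\sum_js_jg_j(q_\varepsilon)\Big)
$$

tends to that matrix. If $\Lambda(v,w)=0$, the inverse function theorem therefore restores feasibility with $s=o(\varepsilon)$. This correction preserves monotonicity and changes $\Psi$ by $o(\varepsilon)$. There is no improving sequence, so $\Lambda(v,w)=0$ implies $\Theta(v,w)\le0$.

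**Step 3: Separation.** Put $\theta(z):=\sup\{\Theta(v,w):\Lambda(v,w)=z\}$. Since $\pm g_j(q^*)\in\mathcal V$, the map $\Lambda$ is onto and $\theta>-\infty$. Also $\theta(z)+\theta(-z)\le\theta(0)=0$. Thus $\theta$ is finite and concave, and it has a supergradient $\lambda$ at $0$. Hence $\Theta\le\lambda\cdot\Lambda$.

Set $h=\lambda\cdot f$. Taking $v=0$, and $w=-\mathbf 1_{(x^-,x)}$ or $w=\mathbf 1_{(x,x^+)}$, proves (b).

**Step 4: A single selector.** Let $\Xi$ be the set of Borel selectors of $DU(q^*)$. Taking $w=0$ gives

$$
\sup_{v\in\mathcal V}\ \min_{\xi\in\Xi}\Big\{\int\xi v\,d\varphi-\int h'(q^*)v\,du\Big\}\le0 .
$$

After division by $1+\max|DU(q^*)|$, the set $\Xi$ is convex and weakly compact in $L^2(d\varphi)$. The expression in braces is affine in each variable and continuous in $\xi$ for this topology. Under these conditions the minimax theorem of Fan (1953) exchanges the supremum and the minimum. So one $\xi$ works for all $v\in\mathcal V$.

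Finally, let $V$ be nondecreasing and put $\chi(x)=(R-|x|)_+$. The pointwise median of $q^*-\chi(q^*)$, $V$ and $q^*+\chi(q^*)$ is nondecreasing. It has the form $q^*+v_R$ with $v_R\in\mathcal V$. As $R\to\infty$ we have $v_R\to V-q^*$ and $|v_R|\le|V-q^*|$. Dominated convergence gives (3). ∎

## Appendix B. Proofs of Theorems 2 and 3

### B.1. Preliminaries

For right-continuous $q$, put $\tau_q(x):=\inf\{u:q(u)\ge x\}$, with $\inf\emptyset=1$. Then $d\varphi\{q\ge x\}=1-\varphi(\tau_q(x))$. For nondecreasing $U$, Fubini's theorem gives

$$
\Psi(q)-\Psi(q^*)=\int_{\mathbb R}\big[\varphi(\tau_{q^*}(x))-\varphi(\tau_q(x))\big]\,dU(x).\tag{B.1}
$$

A *monotone curve* is a compact connected planar set that is totally ordered coordinatewise. A *detour* replaces a subarc by another monotone curve with the same endpoints. Its *size* is the area of the box of the subarc. Its *enclosed area* is the area between the two curves. We identify a detour of $\Gamma(q^*)$ with the resulting right-continuous function.

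An interior point of a monotone curve is *free* if it lies on no horizontal or vertical segment of the curve. **On a curve without corners, every nonstraight subarc contains uncountably many free points.** To see this, note that the maximal segments are closed, pairwise disjoint and countable in number. If the subarc had only countably many free points, it would be a countable disjoint union of at least two nonempty closed sets. No compact interval is such a union (Sierpiński 1918).

It follows that free points accumulate on both sides of each free point. They also accumulate just beyond each end of a maximal segment, unless the curve stops there.

### B.2. Small detours

**Lemma B.1.** *Under the hypotheses of Theorem 2, suppose a regular arc exists. Then there is a multiplier $h$ with the following property. For each regular arc $\gamma$ there are $C,\delta>0$ such that every detour $q$ of $\gamma$ of size less than $\delta$ satisfies*

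$$
L_h(q)-L_h(q^*)\le C\|q-q^*\|_{L^1(du)}^2 .
$$

*Proof.* Choose distinct free points $(u_j,x_j)$, $1\le j\le n+2$, on a regular arc. By Assumption 2 we can arrange one of two cases.

- *$U$ is $C^2$ near each $x_j$.* Take small disjoint closed intervals $N_j$ around the $x_j$, and smooth $g_j\ge0$ supported inside them with $\int g_j(q^*)\,du=1$. Deform the graph by $x\mapsto x+\sum_j s_jg_j(x)$.
- *$\varphi$ is $C^2$ near each $u_j$.* Take such intervals and functions around the $u_j$, with $\int g_j(\tau_{q^*}(x))\,dx=1$. Deform the graph by $u\mapsto u-\sum_j s_jg_j(u)$.

Call the resulting right-continuous function $q_s$. In both cases $m(q_s)$ and $\Psi(q_s)$ are $C^2$ near $s=0$. In the second case this follows from (B.1) and its analogue for $m$.

For small $N_j$, the derivative $\partial m(q_s)/\partial s_j$ at $0$ is close to $f'(x_j)$. Hence any $n$ of these vectors are independent. The point $s=0$ locally maximizes $\Psi(q_s)$ subject to $m(q_s)=r$. The finite-dimensional Lagrange rule therefore gives a multiplier $h$ with

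$$
L_h(q_s)-L_h(q^*)=O(|s|^2).\tag{B.2}
$$

Each $N_j$ defines a strip in the plane. A subarc meeting three strips crosses the middle one. It then contains a fixed nonstraight arc, so the area of its box is bounded below. Thus the box of a sufficiently small detour $q$ misses at least $n$ strips.

Deform the graph only in these $n$ strips. The effects of the detour and the deformation on $m$ and $\Psi$ add exactly. By the inverse function theorem, some $s$ with $|s|=O(\|q-q^*\|_1)$ makes the combined function $q^\sharp$ feasible. By (B.2),

$$
\Psi(q^\sharp)-\Psi(q^*)=L_h(q)-L_h(q^*)+O(\|q-q^*\|_1^2).
$$

It remains to show that $\Psi(q^\sharp)\le\Psi(q^*)$ when $\delta$ is small. Otherwise there are detours with sizes tending to zero and $\Psi(q_k^\sharp)>\Psi(q^*)$. All changes take place in a fixed bounded range of outcomes, and $q_k^\sharp\to q^*$ in $L^1(du)$. By monotonicity, convergence holds at each continuity point of $q^*$. By right-continuity, $\limsup_kq_k^\sharp\le q^*$ everywhere.

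Hence the positive part of $U(q_k^\sharp)-U(q^*)$ tends to zero in $L^1(d\varphi)$. So does the negative part, because $\Psi(q_k^\sharp)>\Psi(q^*)$. At an atom $t$ of $d\varphi$, either $q_k^\sharp(t)-q^*(t)=O(|s_k|)$, or both values lie in the range of $\gamma$, where (4) applies. Thus $q_k^\sharp(t)\to q^*(t)$ at every atom. It follows that $q_k^\sharp-q^*\to0$ in $L^1(d\varphi)$, so $(q_k^\sharp)$ is an improving sequence. This is a contradiction. ∎

### B.3. Almost optimal curves without corners are optimal

Let $\gamma$ be a nonstraight monotone curve without corners in the $(u,y)$-plane, with box $[a,b]\times[c,d]$. Let $T$ be the support of the projection of the measure $dy$ on $\gamma$ to the $u$-axis. Let $S$ be the support of the projection of $du$ to the $y$-axis.

**Lemma B.2.** *Let $A:[a,b]\to\mathbb R$ and $B:[c,d]\to\mathbb R$ be bounded and lower semicontinuous. Give each monotone curve the cost $\int A(u)\,dy+B(y)\,du$. Suppose that every detour of $\gamma$ of size less than $\delta$ lowers the cost by at most $C$ times the square of its enclosed area.*

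*Then $A$ equals its convex envelope $A_*$ on $T$. Moreover, for $du$-a.e. $(u,y)\in\gamma$, the value $y$ maximizes $z\mapsto A_*'(u)z-B(z)$ over $[c,d]$.*

*Proof.* Write $y(u)$ for the height of $\gamma$ at $u$. It is unique for all but countably many $u$.

**Step 1: A bound on decreases of slope.** Take $t_0<t<t_1$ in $T$. Let $\theta$ be the chord slope of $A$ on $[t_0,t]$ minus its chord slope on $[t,t_1]$. Let $\eta$ be the $dy$-mass of $(t_0,t_1)$. We claim that

$$
(t_1-t_0)\eta<\delta\quad\Longrightarrow\quad\theta\le4C(t_1-t_0)\eta.\tag{B.3}
$$

Assume $\theta>0$ and put $k=\theta/(2(t_1-t_0))$. Write $\ell_{\alpha\beta}$ for the chord of $A$ over $[\alpha,\beta]$. The function

$$
R(u):=A(u)-\ell_{t_0t_1}(u)-k(u-t_0)(t_1-u)
$$

vanishes at $t_0$ and $t_1$ and is positive at $t$. The set $T\cap\{R\le0\}$ is closed. Let $\alpha<t<\beta$ be its nearest points to $t$ on either side. On $T\cap(\alpha,\beta)$ the function $R$ is positive, and hence lies above its own chord over $[\alpha,\beta]$. Therefore

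$$
A(u)-\ell_{\alpha\beta}(u)\ge k(u-\alpha)(\beta-u)\qquad(u\in T\cap(\alpha,\beta)).
$$

Put $I:=\int_{(\alpha,\beta)}(u-\alpha)(\beta-u)\,dy$. Since $t\in T$, we have $I>0$.

We use a random detour, similar to the resampling of Hartline and Lucier (2010). Draw $\omega$ uniformly from $(\alpha,\beta)$. Starting at $(\alpha,y(\alpha+))$, go up to height $y(\omega)$, across to $\beta$, and up to $(\beta,y(\beta-))$.

The expected $B$-cost is unchanged, and the expected $A$-cost of the replacement is $\int_{(\alpha,\beta)}\ell_{\alpha\beta}\,dy$. So the expected saving is at least $kI$. The enclosed area is always at most $(\beta-\alpha)\eta$, and its expectation is

$$
\frac1{\beta-\alpha}\int_\alpha^\beta\!\!\int_\alpha^\beta|y(u)-y(u')|\,du\,du'=\frac{2I}{\beta-\alpha}.
$$

The hypothesis gives $kI\le2C\eta I$, which is (B.3).

**Step 2: $A$ is convex on $T$, and $B$ is convex on $S$.** Fix any $t_0<t<t_1$ in $T$, with slope decrease $\theta$. Take increasing finite subsets of $T\cap[t_0,t_1]$ that contain these three points and have dense union. For one such set $\{v_i\}$, put $J_i=(v_{i-1},v_{i+1})$ and

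$$
\Sigma:=\sum_i du(J_i)\,dy(J_i)=\iint\sum_i\mathbf 1_{J_i}(u)\mathbf 1_{J_i}(u')\,du\,dy(u').
$$

The integrand is at most $2$. It is eventually zero whenever two points of $T$ lie strictly between $u$ and $u'$.

For any other pair with $u'\in T\cap(t_0,t_1)$, either $u=u'$, or $u'$ is isolated in $T$ from one side. The diagonal is null. In the second case a horizontal segment ends at level $u'$. There are countably many such levels, and none has positive $dy$-mass, since that would create a corner. Dominated convergence gives $\Sigma\to0$.

Each of the two chord slopes defining $\theta$ is an average of slopes between consecutive $v_i$. So $\theta$ is at most the sum of the positive decreases between consecutive slopes. Once $\Sigma<\delta$, (B.3) yields $\theta\le4C\Sigma$. Hence $\theta\le0$.

Exchanging the axes gives the statement for $B$. Let $\hat A$ and $\hat B$ be the convex functions obtained from $A|_T$ and $B|_S$ by linear interpolation.

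**Step 3: A common slope.** Let $P=(u_P,y_P)$ be free, and let a free point $Q$ decrease to $P$. Consider the two detours along the sides of the box spanned by $P$ and $Q$. Each encloses positive area.

The coordinates of $P$ and $Q$ lie in $T$ and $S$, so all three costs can be computed with $\hat A$ and $\hat B$. The upper detour saves the integral of $\hat A'(u)-\hat B'(y)$ over its enclosed region. The lower detour saves the integral of $\hat B'(y)-\hat A'(u)$ over its region. Dividing by the areas and letting $Q\to P$ gives

$$
\hat A'(u_P+)=\hat B'(y_P+)=:\pi(P).
$$

Thus $\pi$ is a common subgradient, and it is nondecreasing along the free points.

**Step 4: The common slope supports $A$ and $B$ everywhere.** For free $P$ we claim that

$$
A(t)\ge A(u_P)+\pi(P)(t-u_P)\qquad(a\le t\le b).\tag{B.4}
$$

For $t\in T$ this follows from Step 2. Any other $t$ lies under a maximal horizontal segment $[\alpha,\beta]\times\{y_0\}$. Suppose this segment precedes $P$. Then $\beta\in T$, so it suffices to prove

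$$
A(t)-A(\beta)+\pi(P)(\beta-t)\ge0.\tag{B.5}
$$

Let free points $Q$ decrease to $(\beta,y_0)$, and put $\varepsilon=y_Q-y_0>0$. Take the detour from $(t,y_0)$ up to $(t,y_Q)$ and across to $Q$. Its size and enclosed area are $O(\varepsilon)$. It increases the cost by

$$
\varepsilon A(t)-\int_{(\beta,y_0)}^{Q}A\,dy+\int_t^{u_Q}\big[B(y_Q)-B(y(u))\big]\,du,
$$

where the first integral is along $\gamma$. By lower semicontinuity, that integral is at least $\varepsilon(A(\beta)-o(1))$. By convexity of $\hat B$, the last integrand is a.e. at most

$$
\pi(Q)(y_Q-y(u))\le\pi(P)(y_Q-y(u)).
$$

So the last integral is at most $\varepsilon\pi(P)(\beta-t)+o(\varepsilon)$. By hypothesis the total is at least $-O(\varepsilon^2)$. Dividing by $\varepsilon$ proves (B.5).

This argument uses only that $\pi$ is a nondecreasing common subgradient. A half-turn of the plane therefore handles segments that follow $P$. Exchanging the axes gives the analogue of (B.4) for $B$.

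**Step 5: Conclusion.** At each free $P$ we now have $A(u_P)=A_*(u_P)$ and $B(y_P)=B_*(y_P)$, and $\pi(P)$ is a subgradient of both envelopes. The coordinates of free points are dense in $T$ and in $S$. The convex envelope of a bounded lower semicontinuous function on a compact interval is continuous. Lower semicontinuity of $A$ and $B$ thus gives $A=A_*$ on $T$ and $B=B_*$ on $S$.

For $du$-a.e. $(u,y)\in\gamma$, the envelope $A_*$ is differentiable at $u$, we have $y\in S$, and the point is either free or interior to a horizontal segment. If it is free, then $A_*'(u)$ equals the common slope and lies in $\partial B_*(y)$.

If it lies on a horizontal segment and $y<d$, free points just beyond the segment give $A_*'(u)\le B_*'(y+)$. Likewise $A_*'(u)\ge B_*'(y-)$ if $y>c$. So again $A_*'(u)\in\partial B_*(y)$. Since $B\ge B_*$ with equality at $y$, the maximization statement follows. ∎

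### B.4. Proof of Theorem 2

If there is no regular arc, there is nothing to prove. Otherwise take $h$ from Lemma B.1 and fix a regular arc. On its box, use the coordinate $y=U(x)$, and put $A=\varphi$ and $B=h\circ U^{-1}$.

By (B.1), the gain in $L_h$ from a detour equals its saving in the cost $\int A\,dy+B\,du$. By (4), areas in the original coordinates are at most $1/\kappa$ times areas in the new ones. So Lemma B.1 supplies the hypothesis of Lemma B.2.

The open set $\{\varphi>\varphi_\gamma\}$ therefore misses $T$, and $q^*$ is constant on each of its components. The second conclusion of Lemma B.2 is (5). ∎

### B.5. Proof of Theorem 3

We first recall the usual ironing inequality. Suppose $h$ calibrates $\gamma$. Let $q$ be nondecreasing and right-continuous, equal to $q^*$ outside $[a,b)$, and with values in $[c,d]$ on $[a,b)$. The level $\tau_{q^*}(x)$ is never interior to an interval on which $q^*$ is constant. So $\varphi=\varphi_\gamma$ at that level for $c<x<d$. By (B.1) and (5),

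$$
\begin{aligned}
\Psi(q)-\Psi(q^*)&\le\int_c^d\big[\varphi_\gamma(\tau_{q^*})-\varphi_\gamma(\tau_q)\big]\,dU\\
&=\int_a^b\varphi_\gamma'\,\big[U(q)-U(q^*)\big]\,du\le\int_a^b\big[h(q)-h(q^*)\big]\,du .
\end{aligned}\tag{B.6}
$$

(a) Take $h$ from Theorem 2, and let $\Gamma(q)$ contain the corners of $q^*$. Replacing $q$ by its right-continuous version preserves the moments and does not lower $\Psi$.

Both graphs contain the closure $E$ of the set of corners. The set $\Gamma(q^*)\setminus E$ has countably many components. The closure of a bounded component is a straight or regular arc, and $q$ maps its interval $[a,b)$ into $[c,d]$.

Let $q_k$ equal $q$ on the intervals of the first $k$ bounded components. Exhaust the closure of each unbounded component by arcs. On the interval of the $k$th such arc, let $q_k$ be $q$ truncated to that arc's range. Put $q_k=q^*$ elsewhere. Summing (B.6) over finitely many arcs gives $L_h(q_k)\le L_h(q^*)$.

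If $u$ belongs to none of these intervals, then $(u,q^*(u))$ is a limit of later points of $E$, so $q(u)=q^*(u)$. Hence $q_k\to q$ pointwise, and $q_k$ lies between $q$ and $q^*$. Fatou's lemma for $\Psi$ and dominated convergence for $h$ give $L_h(q)\le L_h(q^*)$. On feasible functions, $L_h$ and $\Psi$ differ by a constant.

(b) Theorem 2 gives (i)⇒(iii). The argument for (a), with $E$ empty, uses only calibration and gives (iii)⇒(ii). The implication (ii)⇒(i) is immediate.

(c) Every nonstraight arc lying over $J$ is regular. Since $q^*$ is constant on no subinterval, calibration forces $\varphi=\varphi_\gamma$ there. Exhaust $J$ by compact intervals and apply (5). ∎

## Appendix C. Proof of Theorem 4

Necessity is immediate. For sufficiency, let $(q_k)$ be an improving sequence. We turn it into an improving sequence of $N$-point laws.

Fix $\bar u_i\in(u_{i-1},u_i)$ and $\bar x_i\in(x_i,x_{i+1})$, with $\bar x_0$ and $\bar x_N$ outside the ranges of all $q_k$. Let $\hat q_k$ be the step function with levels $q_k(\bar u_i)$ and breakpoints $\tau_{q_k}(\bar x_i)$. These parameters converge to those of $q^*$. Put $e_k=\|q_k-\hat q_k\|_1$, so that $e_k\to0$.

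The graphs of $q_k$ and $\hat q_k$ meet on each line $u=\bar u_i$ and on each line $x=\bar x_i$. Between consecutive meeting points, $\Gamma(\hat q_k)$ consists of two legs joined at a corner. Let $\Omega$ be the region between the graphs there. With each of its points, $\Omega$ contains the rectangle spanned by that point and the corner.

Consider a corner converging to $(u_i,x_i)$. Here $q_k\ge\hat q_k$, and the contribution to $L_h(q_k)-L_h(\hat q_k)$ is $\iint_\Omega\rho$. Cut $\Omega$ along the diagonal through the corner. This divides it into horizontal and vertical segments that start on the diagonal. Since $|\Omega|\to0$, their starting points tend uniformly to $(u_i,x_i)$.

By strictness, $\rho$ has negative mean on every segment that runs left from $(u_i,x_i)$ no farther than $\bar u_i$, or up no farther than $\bar x_i$. This includes the segment of length zero. Continuity and compactness give $c_0>0$ such that $\iint_\Omega\rho\le-c_0|\Omega|$ for large $k$.

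At the corners $(u_{i-1},x_i)$, both the order of the graphs and the signs of these means are reversed. Summing over all corners gives

$$
L_h(q_k)\le L_h(\hat q_k)-c_0e_k .
$$

Now $m(\hat q_k)=r+O(e_k)$, and the Jacobian of $m$ with respect to the levels has rank $n$. Changing the levels by $O(e_k)$ therefore gives a feasible $N$-point law $\tilde q_k$. The gradient of $L_h$ with respect to the levels is continuous and vanishes at $q^*$, so $L_h(\tilde q_k)=L_h(\hat q_k)+o(e_k)$.

Thus $\Psi(\tilde q_k)\ge\Psi(q_k)>\Psi(q^*)$ for large $k$, and the parameters of $\tilde q_k$ converge to those of $q^*$. ∎

## Appendix D. Proof of Proposition 1

Let $p$ be the right derivative of $\varphi_*$, and put $\Psi_*(q)=\int_0^1pU(q)\,du$. Apply (B.1) to both distortions, comparing a right-continuous $q$ with a constant. This gives

$$
\Psi_*(q)-\Psi(q)=\Delta(q):=\int(\varphi-\varphi_*)(\tau_q(x))\,dU(x)\ge0.\tag{D.1}
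$$

Moreover, $\Delta(q)=0$ if $q$ is constant on each component of $\{\varphi>\varphi_*\}$. In particular, $W_\varphi\le W_{\varphi_*}$.

**Sufficiency.** The case of convex $\varphi$ is trivial. Let $U$ be concave and $q$ feasible. Average $q$ over each component of $\{\varphi>\varphi_*\}$. This preserves the mean, does not raise the variance, and makes $\Delta$ vanish. By Jensen's inequality it does not lower $\Psi_*$.

Restore the variance by adding $M(\mathbf 1_{[1-\varepsilon,1)}-\varepsilon)$ for a suitable $M\ge0$. Nondecreasing functions have nonnegative covariance, so $M^2\varepsilon(1-\varepsilon)\le\sigma^2$. The loss in $\Psi$ is therefore $O(M\varepsilon)=O(\sqrt\varepsilon)$. Hence $W_\varphi\ge W_{\varphi_*}$.

**Necessity.** Suppose $\varphi$ is not convex and $U$ is not concave. Let $(\alpha,\beta)$ be a component of $\{\varphi>\varphi_*\}$, and let $p_0$ be the slope of $\varphi_*$ there. Then $p_0>0$, since otherwise the monotone function $\varphi$ would equal $\varphi_*$ on this component.

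For small $\lambda_2>0$, the function $p_0U(x)-\lambda_2x^2$ is not concave. It tends to $-\infty$ quadratically, so it lies strictly below its concave envelope on some bounded maximal interval $(x^-,x^+)$. Let $\lambda_1$ be the slope of the envelope there, and put $h=\lambda_1x+\lambda_2x^2$. Then $x^-$ and $x^+$ maximize $p_0U-h$, and no point between them does. Strict convexity of $h$ forces $U(x^-)<U(x^+)$.

Comparison with $x^\pm$ shows that the maximizers of $sU-h$ lie in $(-\infty,x^-]$ for $s<p_0$ and in $[x^+,\infty)$ for $s>p_0$. They are $O(1+|s|)$. They are also ordered in $s$. Indeed, a reversal would give two maximizers with $U$ constant between them, which contradicts strict convexity of $h$.

For $t\in[\alpha,\beta]$, define $q^t$ as follows and take its right-continuous version.

- For $u<t$, $q^t(u)$ is the largest maximizer of $p(u)U-h$ that is at most $x^-$.
- For $u\ge t$, $q^t(u)$ is the smallest maximizer that is at least $x^+$.

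Then $q^t$ is nondecreasing and square integrable. Fix $t\in(\alpha,\beta)$, and let $\mu$ and $\sigma>0$ be the mean and standard deviation of $q^t$. For feasible right-continuous $q$,

$$
\Psi_*(q^t)-\Psi(q)=\Delta(q)+\int_0^1\Big[\max_x\{p(u)U(x)-h(x)\}-p(u)U(q)+h(q)\Big]du.\tag{D.2}
$$

The same identity without $\Delta$ holds for $\Psi_*(q)$, so $W_{\varphi_*}(\mu,\sigma)=\Psi_*(q^t)$.

Suppose (D.2) tends to zero along feasible $q_k$. By Helly's selection theorem, a subsequence converges a.e. to a nondecreasing $q$. The sequence is bounded in $L^2$, so $q$ has mean $\mu$. By Fatou's lemma, $q(u)$ maximizes $p(u)U-h$ for a.e. $u$.

Put $\psi(x)=(x-x^-)(x-x^+)$. The choice of $q^t$ gives $\psi(q)\ge\psi(q^t)$ a.e., while Fatou's lemma gives $\int\psi(q)\le\int\psi(q^t)$. So $q=q^t$ a.e. outside the interval $\{p=p_0\}$, and $q\in\{x^-,x^+\}$ a.e. on it. Monotonicity and the mean then force $q=q^t$ a.e.

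Consequently $\tau_{q_k}(x)\to t$ for $x\in(x^-,x^+)$. By lower semicontinuity and Fatou's lemma,

$$
\liminf_k\Delta(q_k)\ge\big(\varphi(t)-\varphi_*(t)\big)\big(U(x^+)-U(x^-)\big)>0 .
$$

This contradiction proves $W_\varphi(\mu,\sigma)<W_{\varphi_*}(\mu,\sigma)$.

Finally, $m(q^t)$ and $\Psi_*(q^t)$ are affine in $t\in[\alpha,\beta]$, and $\Delta(q^\alpha)=\Delta(q^\beta)=0$. Suppose a feasible $q$ maximized some Lagrangian over $\mathsf K$. Comparing it with $q^\alpha$ and $q^\beta$ and taking the appropriate weighted average would give $\Psi(q)\ge\Psi_*(q^t)$. This contradicts the strict inequality just proved. ∎
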